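\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\surf}{\operatorname{surf}}
\newcommand{\Hyp}{\mathbf{(H)}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{When does an optimal fin exist under a lateral surface constraint?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maximize the heat flux through an axisymmetric fin, in the one-dimensional conduction model, when its length, a lower bound on its radius and an upper bound on its lateral surface are given. A theorem of Marck, Nadin and Privat asserts that there is never an optimal fin, and that the supremum is approached by the thinnest cylinder with all the spare surface gathered at the inlet. We show that the value obtained in this way is always too small and that optimal fins often exist. For a constant convective coefficient and an insulated tip, we prove that an optimal fin exists if and only if the allowed surface is at most a critical value. It is then unique and tapered, and above the critical value we identify the limit of all maximizing sequences. For a constant coefficient and a convecting tip, we prove existence for small and for large surfaces, and nonexistence on an explicit intermediate range when the fin is long. The existence results extend to $C^2$ coefficients satisfying one condition at each end. Among these, the ones that increase fast enough at the inlet yield an optimal fin for every surface.
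\end{abstract}

\noindent\textbf{Keywords:} cooling fin, optimal design, surface constraint, relaxation, comparison principle.

\medskip
\noindent\textbf{AMS classification:} 49J15, 49K15, 49Q10.

\section{Introduction}

A fin is a piece of conducting material attached to a hot wall in order to discharge heat into a fluid. The search for its best profile is an old subject. Schmidt \cite{Schmidt} and Duffin \cite{Duffin} found the best straight fin of given weight when the effect of the slope on the exchange area is neglected, and Barnes \cite{Barnes} added bounds on the thickness. The exact length of arc was taken into account by Maday \cite{Maday} and by Hanin and Campo \cite{HC}. Snider and Kraus \cite{SK} observed that grooves then improve the fin. We refer to \cite{AS} for a recent account.

The closest work to ours is that of Marck, Nadin and Privat \cite{MNP}, who study axisymmetric fins with the exact surface element (a related eigenvalue problem is treated in \cite{NP}). They prove that the flux is unbounded under a volume constraint. Under a lateral surface constraint, their Theorem~2 states that no optimal fin exists, and gives as optimal value the flux of the thinnest admissible cylinder carrying all the remaining surface at its inlet. Their Theorem~3 extends this statement to convective coefficients which are maximal at the inlet, and other coefficients are left as an open question.

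The purpose of this article is to correct and sharpen these two theorems. We know of no earlier correction. Surface can be spent on roughness, which only exchanges heat, or on thickness, which also conducts it, and near the inlet the second use is the better one. As a result, the value given in \cite{MNP} is too small for every choice of the parameters (Theorem~\ref{th:cyl}). We replace it by the following results.
\begin{itemize}
\item For a $C^2$ coefficient satisfying one condition at each end, and in particular for a constant one, maximizing sequences converge up to a subsequence to a $C^1$ fin, and surface can concentrate only at the inlet. We give three conditions, each of which excludes concentration and so yields an optimal fin (Theorem~\ref{th:ex}).
\item For a constant coefficient and any tip coefficient, an explicit inequality between the data forces concentration (Theorem~\ref{th:nonex}).
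\item For a constant coefficient and an insulated tip, a single critical surface separates existence from nonexistence, and the optimal fin is unique (Theorem~\ref{th:thr}).
\end{itemize}
The idea of storing surface at the inlet comes from \cite{MNP}. We take the lateral surface as independent variable and convexify the set of slopes, following a classical device of control theory \cite{Filippov}. The main work is to show that optimal profiles have neither rough nor vertical parts away from the inlet, and to prove uniqueness, which we derive from a comparison principle for the optimality system.

Section~\ref{sec:model} presents the model and its extension to generalized fins. The results are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:p1} to \ref{sec:p4}. Section~\ref{sec:ccl} locates the gap in \cite{MNP} and lists what remains open.

\section{Modeling of the fin}\label{sec:model}

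\subsection{The temperature and the heat flux}

Fix $a_0>0$ and $\ell>0$. A \emph{radius} is a function $a\in W^{1,\infty}(0,\ell)$ with $a\geq a_0$. We write
$$
b=a\sqrt{1+a'^2},\qquad \surf(a)=\int_0^\ell b\,dx ,
$$
so that the lateral surface of the fin is $2\pi\surf(a)$. Let $k$ be the conductivity, and let $h(x)$ and $h_r$ be the convective coefficients of the side and of the tip. Throughout, $\beta=2h/k$ is a positive continuous function on $[0,\ell]$ and $\beta_r=h_r/k\geq0$. If $T_d>T_\infty$ are the temperatures of the wall and of the fluid, the reduced temperature $u=(T-T_\infty)/(T_d-T_\infty)$ solves
$$
(a^2u')'=\beta b u\quad\text{in }(0,\ell),\qquad u(0)=1,\qquad u'(\ell)=-\beta_ru(\ell).
$$
The flux considered in \cite{MNP} is $F(a)=k\pi(T_d-T_\infty)E(a)$, where $E(a)=-a(0)^2u'(0)$. By the Dirichlet principle,
\begin{equation}\label{eq:dir}
E(a)=\min_{\varphi\in H^1(0,\ell),\ \varphi(0)=1}\ \int_0^\ell\big(a^2\varphi'^2+\beta b\varphi^2\big)dx+\beta_ra(\ell)^2\varphi(\ell)^2 .
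\end{equation}

\subsection{Generalized fins}

We extend $\beta$ to a positive function on $\mathbb R$ with the same regularity, constant if $\beta$ is constant. A dot denotes $d/ds$.

\begin{definition}
A generalized fin of surface $S>0$ consists of a Lipschitz function $a\geq a_0$ and a measurable function $w\geq0$ on $[0,S]$ such that $v^2+w^2\leq1$, where $v=a\dot a$. Its length is $L=x(S)$ and its flux is $E=q(0)$, where
\begin{equation}\label{eq:state}
\begin{gathered}
\dot x=\frac wa,\qquad \dot u=-\frac{wq}{a^3},\qquad \dot q=-\beta(x)u,\\
x(0)=0,\qquad u(0)=1,\qquad q(S)=\beta_ra(S)^2u(S).
\end{gathered}
\end{equation}
\end{definition}

To solve \eqref{eq:state}, integrate backward from $(u,q)(S)=(1,\beta_ra(S)^2)$ and divide by $u(0)$. The solution is unique, $0<u\leq1$, and $q$ is strictly decreasing and positive on $[0,S)$. Moreover $S\geq a_0L$, with equality only for the cylinder $a\equiv a_0$, $w\equiv1$. Since $\min a\leq S/L$ and $|v|\leq1$, one has
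\begin{equation}\label{eq:bound}
a^2\leq S^2/L^2+2S .
\end{equation}

A radius defines a generalized fin with the same flux through $s=\int_0^xb$, with $(v,w)=(a',1)/\sqrt{1+a'^2}$ and $q=-a^2u'$. To \emph{pad} a generalized fin by $d\geq0$ is to insert an initial interval of length $d$ on which $v=w=0$. This preserves the length, adds $d$ to the surface and adds $\beta(0)d$ to the flux.

\begin{lemma}\label{lem:comp}
Consider generalized fins with uniformly bounded radii and surfaces $S_n\to S>0$. After an affine rescaling of $[0,S_n]$ onto $[0,S]$, a subsequence of $(a_n,x_n,u_n,q_n)$ converges uniformly to the functions associated with a generalized fin of surface $S$.
\end{lemma}

\begin{proof}
Normalize $(u_n,q_n)$ by $u_n(S_n)=1$. All these functions are then bounded and equi-Lipschitz. Along a subsequence they converge uniformly, and $(v_n,w_n)$ converges weakly-$*$ in $L^\infty$. The half-disc is convex and \eqref{eq:state} is affine in $w$, so the constraints and the equations pass to the limit. It remains to divide by $u_n(0)\geq1$.
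\end{proof}

Hence, among generalized fins of given surface and given positive length, there is one with the largest flux. We call it \emph{optimal}.

\section{Optimal design under a lateral surface constraint}

\subsection{The problem and its reduced form}

For $S>a_0\ell$, let $\mathcal S_S$ be the set of radii with $\surf(a)\leq S$. The problem posed in \cite{MNP} is
\begin{equation}\label{P}
V(S)=\sup\{E(a),\ a\in\mathcal S_S\}.
\end{equation}
We also use the \emph{reduced problem}, in which unused surface is credited at the inlet:
\begin{equation}\label{R}
\sup\big\{E(a)+\beta(0)\big(S-\surf(a)\big),\ a\in\mathcal S_S\big\}.
\end{equation}

\begin{lemma}\label{lem:collar}
The value of \eqref{R} is $V(S)$. Consequently, the solutions of \eqref{P} are exactly the solutions of \eqref{R} with $\surf(a)=S$.
\end{lemma}

\begin{proof}
The value of \eqref{R} is at least $V(S)$. Conversely, let $0<d<S-\surf(a)$ and put $a_\varepsilon^2=a^2+2d(1-x/\varepsilon)_+$. Then $b_\varepsilon=d/\varepsilon+O(1)$ on $(0,\varepsilon)$ and $b_\varepsilon=b$ elsewhere, so $a_\varepsilon\in\mathcal S_S$ for small $\varepsilon$. The temperatures $u_\varepsilon$ are bounded in $H^1$, hence $\sup_{[0,\varepsilon]}|u_\varepsilon-1|\to0$. Using $u_\varepsilon$ as a test function for $E(a)$ gives
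$$
V(S)\geq E(a_\varepsilon)\geq E(a)+\int_0^\varepsilon\beta(b_\varepsilon-b)u_\varepsilon^2\,dx\longrightarrow E(a)+\beta(0)d .
$$
Let $d$ tend to $S-\surf(a)$.
\end{proof}

As in \cite{MNP}, we say that a sequence of radii \emph{$\tau$-converges} to $(a,\mu)$ if $a_n\to a$ locally uniformly in $(0,\ell]$ and $b_n\,dx\to\mu$ weakly as measures on $[0,\ell]$.

\subsection{Main results: existence, nonexistence and uniqueness}\label{sec:main}

According to \cite[Theorems 2 and 3]{MNP}, one would have $V(S)=E(a_0)+\beta(0)(S-a_0\ell)$ whenever $\beta$ is maximal at $0$. This equality never holds.

\begin{theorem}\label{th:cyl}
Let $\beta$ be positive and continuous, and let $\beta_r\geq0$. For every $S>a_0\ell$,
$$
V(S)>E(a_0)+\beta(0)(S-a_0\ell).
$$
Moreover, $V(S)/S^2\to\beta_r/\big(\ell^2(1+\beta_r\ell)\big)$ as $S\to+\infty$.
\end{theorem}

The next result uses the following assumption. Every positive constant $\beta$ satisfies it, whatever $\beta_r\geq0$.
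\begin{itemize}
\item[$\Hyp$] $\beta\in C^2([0,\ell])$ is positive, $\beta'(0)\neq\beta(0)^2/2$, and $\beta'\leq2\beta_r(\beta+\beta_r)$ in a neighborhood of $\ell$.
\end{itemize}

\begin{theorem}\label{th:ex}
Assume $\Hyp$ and let $S>a_0\ell$. Problem \eqref{R} has solutions, and they all belong to $C^1([0,\ell])$. Every maximizing sequence of \eqref{P} has a subsequence which $\tau$-converges to $\big(a,\,b+(S-\surf(a))\delta_0\big)$ for one of these solutions $a$.

In each of the following cases, all solutions of \eqref{R} satisfy $\surf(a)=S$, so that Problem \eqref{P} has a solution:
\begin{enumerate}
\item[(i)] $S-a_0\ell$ is small enough;
\item[(ii)] $\beta_r>0$ and $S\geq\beta(0)\ell^2(\ell+1/\beta_r)$;
\item[(iii)] $\beta'(0)>\beta(0)^2/2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:nonex}
Let $\beta$ be constant, $\beta_r\geq0$ and $r=S/\ell$. Problem \eqref{P} has no solution if
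\begin{equation}\label{eq:window}
S-a_0\ell>\sqrt{6r/\beta}\,\big(r+6/\beta\big).
\end{equation}
In particular, there is $C=C(a_0,\beta)$ such that it has no solution when $a_0\ell+C\leq S\leq\beta\ell^3/7$.
\end{theorem}

Thus, for a long fin with constant $\beta$ and $\beta_r>0$, existence holds, fails and holds again as $S$ increases, and the last transition occurs at a surface of order $\beta\ell^3$. For an insulated tip there is exactly one transition.

\begin{theorem}\label{th:thr}
Let $\beta$ be constant and $\beta_r=0$. The functional $E-\beta\surf$ has a unique maximizer $a^*$ among all radii, and $S^*=\surf(a^*)$ satisfies
$$
a_0\ell<S^*<a_0\ell+\sqrt{a_0/\beta}\,\big(a_0+6/\beta\big).
$$
For $S>a_0\ell$, the following holds.
\begin{enumerate}
\item Problem \eqref{P} has a solution if and only if $S\leq S^*$, and this solution $a_S$ is unique.
\item The radius $a_S$ is $C^1$. For some $\xi\in(0,\ell)$, it is strictly decreasing on $[0,\xi]$ and equal to $a_0$ on $[\xi,\ell]$. One has $a_S'(0)=0$ if $S<S^*$, whereas $a_{S^*}=a^*$ and $(a^*)'(0)<0$.
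\item The function $V$ is strictly concave on $(a_0\ell,S^*]$. For $S\geq S^*$,
$$
V(S)=E(a^*)+\beta(S-S^*),
$$
and every maximizing sequence $\tau$-converges to $\big(a^*,\,b^*+(S-S^*)\delta_0\big)$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{th:cyl} (the thinnest cylinder is not optimal)}\label{sec:p1}

Let $u_0$ be the temperature of the cylinder $a_0$, and let $\phi\in C_c^\infty(0,\ell)$ be nonnegative and nonzero. For $a=a_0+\varepsilon\phi$ one has $b=a_0+\varepsilon\phi+O(\varepsilon^2)$, and the minimizer in \eqref{eq:dir} depends continuously on $\varepsilon$ in $H^1$. Therefore
$$
E(a)-\beta(0)\surf(a)=E(a_0)-\beta(0)a_0\ell+\varepsilon\int_0^\ell\big(2a_0u_0'^2+\beta u_0^2-\beta(0)\big)\phi\,dx+o(\varepsilon).
$$
At $x=0$ the factor in front of $\phi$ equals $2a_0u_0'(0)^2>0$. Choosing $\phi$ supported near $0$ and applying Lemma~\ref{lem:collar} proves the first claim.

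The minimum of $\int_0^\ell\varphi'^2+\beta_r\varphi(\ell)^2$ under $\varphi(0)=1$ is $\gamma=\beta_r/(1+\beta_r\ell)$. It is attained by an affine function with values in $[0,1]$. Using the constant radius $S/\ell$ for the lower bound, and this test function together with \eqref{eq:bound} for the upper bound, we get
\begin{equation}\label{eq:quad}
\gamma S^2/\ell^2<V(S)\leq\gamma\big(S^2/\ell^2+2S\big)+S\max\beta .
\end{equation}
The second claim follows.\qed

\subsection{Proof of Theorem \ref{th:ex} (regularity and existence)}

\paragraph{Step 1. Optimality conditions.}
A generalized fin of positive length is called an \emph{extremal} if there are a number $\lambda$ and Lipschitz functions $\nu,m$ such that, with
$$
t=q/a,\qquad W=\lambda-\beta(x)u^2,\qquad N=\nu-t^2,
$$
the following holds (almost everywhere, where $v$, $w$ or a derivative appears):
\begin{gather}
\dot\nu=-\beta'(x)u^2,\qquad m(0)=0,\qquad m(S)=2\beta_ru(S)^2,\label{O1}\\
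W=\sqrt{m^2+N_+^2/a^2},\qquad m=Wv,\qquad N_+=aWw,\qquad wN\geq0,\label{O2}\\
\dot m\leq\frac{w(\nu-3t^2)}{a^3}\ \text{ with equality on }\{a>a_0\},\qquad m=0\ \text{ on }\{a=a_0\}.\label{O3}
\end{gather}

\begin{proposition}\label{prop:opt}
Let $\beta$ be $C^2$. An optimal generalized fin of length $\ell$ and surface $S>a_0\ell$ is an extremal. If $\beta$ is constant and $\lambda,\nu\in\mathbb R$, a generalized fin of positive length which maximizes $E-\lambda S+\nu L$ among all generalized fins is an extremal with these $\lambda$ and $\nu$.
\end{proposition}

\begin{proof}
Let $\mathcal C$ be the convex cone of all $X=(\alpha,w,e)\in W^{1,\infty}\times L^\infty\times L^\infty$ on $(0,S)$ such that $w\geq0$ and $\sqrt{\dot\alpha^2+w^2}\leq e$. The given fin corresponds to $\bar X=(a^2/2,w,1)$. Define $E(X)$ and $L(X)$ by \eqref{eq:state}, with radius $\sqrt{2\alpha}$ and with $e\beta(x)$ in place of $\beta(x)$. These functionals are $C^1$ near $\bar X$. If $X\in\mathcal C$ and $\alpha\geq a_0^2/2$, the change of variable $s\mapsto\int_0^se$ turns $X$ into a generalized fin of surface $\int e$. Since padding increases the flux, $\bar X$ maximizes $E$ on $\mathcal K\cap\{L=\ell\}$, where
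$$
\mathcal K=\Big\{X\in\mathcal C:\ \alpha\geq a_0^2/2,\ \int_0^Se\leq S\Big\}.
$$

Write $E',L'$ for the differentials at $\bar X$. The points $X_-=(a^2/2,0,1)$ and $X_+=(a_0^2/2,1,1)$ of $\mathcal K$ satisfy
$$
L'(X_--\bar X)=-\ell<0,\qquad L'(X_+-\bar X)=\int_0^S\Big(\frac{1-w}a+\frac{w(a^2-a_0^2)}{2a^3}\Big)ds>0,
$$
the last inequality because $S>a_0\ell$. Let $X\in\mathcal K$ with $L'(X-\bar X)=0$. By the intermediate value theorem, adding a nonnegative $o(\varepsilon)$ multiple of $X_+-\bar X$ or $X_--\bar X$ to $\bar X+\varepsilon(X-\bar X)$ gives a point of $\mathcal K\cap\{L=\ell\}$. Hence $E'(X-\bar X)\leq0$. The convex planar set $(L',E')(\mathcal K-\bar X)$ thus misses $\{0\}\times(0,\infty)$ and has points on both sides of the vertical axis. By separation, there is $\nu_1\in\mathbb R$ such that $\bar X$ maximizes the linear form $E'+\nu_1L'$ on $\mathcal K$.

The two affine constraints defining $\mathcal K$ take values in $C([0,S])\times\mathbb R$ and hold strictly at $(a_0^2,0,0)\in\mathcal C$. The multiplier theorem for convex programs under Slater's condition \cite[\S8.3]{Luenberger} then gives $\lambda\geq0$ and a measure $\mu\geq0$ carried by $\{a=a_0\}$ such that $\bar X$ maximizes on $\mathcal C$ the linear form
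$$
\Lambda(X)=E'(X)+\nu_1L'(X)-\lambda\int e\,ds+\int\alpha\,d\mu .
$$
In the second situation of the proposition, $\lambda$ and $\nu_1=\nu$ are given, and the same theorem, applied to the constraint on $\alpha$ alone, gives the same conclusion.

Linearizing the state equation yields $\frac d{ds}(u\,\delta q-q\,\delta u)=q^2\delta(w/a^3)-u^2\delta(e\beta(x))$. Hence
$$
\delta E=2\beta_ru(S)^2\delta\alpha(S)+\int_0^S\big(u^2\delta(e\beta(x))-q^2\delta(w/a^3)\big)ds .
$$
Set
$$
\nu(s)=\nu_1+\int_s^S\beta'(x)u^2,\qquad m(s)=2\beta_ru(S)^2-\int_s^S\frac{w(\nu-3t^2)}{a^3}+\mu([s,S]).
$$
Since $\delta a=\delta\alpha/a$ and $\delta x(s)=\int_0^s\delta(w/a)$, Fubini's theorem gives
$$
\Lambda(\delta X)=m(0)\delta\alpha(0)+\int_0^S\Big(m\,\delta\dot\alpha+\frac Na\,\delta w-W\delta e\Big)ds .
$$
As $\mathcal C$ is a cone, $\Lambda\leq0$ on $\mathcal C$ and $\Lambda(\bar X)=0$. This means that $m(0)=0$ and that $mv+Nw/a=W\geq\sqrt{m^2+N_+^2/a^2}$ almost everywhere. The Cauchy--Schwarz inequality and its equality case give \eqref{O2} almost everywhere.

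Let $a(s)=a_0$, and put $m(S^+)=2\beta_ru(S)^2$. Where $m\neq0$, $\dot a$ has the sign of $m$. As $a\geq a_0$ and $m$ is left-continuous, this forces $m(s)\leq0\leq m(s^+)$. But $m(s)-m(s^+)=\mu(\{s\})\geq0$, so both values vanish. Thus $m$ is continuous, vanishes on $\{a=a_0\}$, and has the bounded derivative $w(\nu-3t^2)/a^3$ on the complement. It is therefore Lipschitz, and \eqref{O1}--\eqref{O3} hold.
\end{proof}

\paragraph{Step 2. Regularity of extremals.}
Put
$$
z=\frac q{a^2u},\qquad g=u^2\big(2\beta(x)z-\beta'(x)\big),\qquad j=2u^2z^2=\frac{2t^2}{a^2}.
$$
From \eqref{eq:state}, \eqref{O1} and \eqref{O3} we obtain
\begin{equation}\label{eq:dyn}
\dot W=g\dot x,\qquad \dot N=g+jv,\qquad \dot m\leq\Big(\frac N{a^2}-j\Big)\dot x,\qquad \dot z=-\frac{\beta+2zv}{a^2}+z^2\dot x ,
\end{equation}
with equality for $\dot m$ wherever $m\neq0$.

\begin{proposition}\label{prop:reg}
Assume $\Hyp$. Consider an extremal of length $\ell$ and let $s_0=\max\{s:x(s)=0\}$. On $(s_0,S]$ one has $W>0$, $v^2+w^2=1$ and $N=aWw$. The functions $v,w$ extend continuously to $[s_0,S]$, and $w>0$ there. Moreover, one of the following holds:
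\begin{enumerate}
\item[(a)] $\lambda>\beta(0)$, $s_0=0$ and $v(0)=0$;
\item[(b)] $\lambda=\beta(0)$, $\beta'(0)<\beta(0)^2/2$, and at $s_0$ one has $m=N=0$, $g>j>0$ and $v=-j/g$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call \emph{fibre} a level set $[s_-,s_+]$ of $x$, which may be a single point. Both $u$ and $W$ are constant on a fibre. Because $wN\geq0$,
\begin{equation}\label{eq:ends}
\begin{array}{l}
\text{if $s_+<S$, then $N\geq0$ along a sequence decreasing to $s_+$;}\\
\text{if $s_->0$, then $N\geq0$ along a sequence increasing to $s_-$.}
\end{array}
\end{equation}

\emph{Positivity of $W$ for $0<x<\ell$.} Suppose that $W=0$ on the fibre of some $\xi\in[0,\ell)$. Then $m=N=0$ at $s_+$, by \eqref{O2} and \eqref{eq:ends}. As $s\searrow s_+$, \eqref{eq:dyn} gives
\begin{equation}\label{eq:test}
W=\big(g(s_+)+o(1)\big)(x-\xi),\qquad m\leq-\big(j(s_+)+o(1)\big)(x-\xi).
\end{equation}
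Since $|m|\leq W$, we get $g(s_+)\geq j(s_+)>0$.

If moreover $\xi>0$, then $N(s_-)=0$, and $W\geq0$ forces $g(s_-)\leq0$. Hence $\Delta=s_+-s_->0$ and, with subscripts denoting values at $s_\pm$, one has $0<z_-\leq\beta'(\xi)/(2\beta(\xi))<z_+$. The equation for $q$ gives $a_-^2z_--a_+^2z_+=\beta\Delta$. Therefore
$$
0=N(s_+)-N(s_-)=u^2\big(a_-^2z_-^2-a_+^2z_+^2-\beta'\Delta\big)\leq u^2\Delta(\beta z_--\beta')<0,
$$
a contradiction.

\emph{Positivity of $w$ for $0<x<\ell$.} On $\{W>0\}$, the functions $v=m/W$ and $w=N_+/(aW)$ are locally Lipschitz and $v^2+w^2=1$. At a point of this set where $w=0$, the function $v=\pm\sqrt{1-w^2}$ has derivative zero, and so do $x$ and $u$. By \eqref{eq:dyn}, $N$ is twice differentiable at such a point, with
\begin{equation}\label{eq:conc}
\ddot N=u^2(2\beta+4zv)\dot z=-2u^2(\beta+2zv)^2/a^2 .
\end{equation}
Suppose that $w$ vanishes somewhere on the fibre of $\xi\in(0,\ell)$. Then $w=0$ and $N\leq0$ on the whole fibre. By \eqref{eq:ends}, $N(s_\pm)=0$ and $\dot N(s_-)\leq0\leq\dot N(s_+)$. Since $N$ is concave on the fibre, $\dot N(s_+)=0$, and \eqref{eq:ends} now gives $\ddot N(s_+)\geq0$. By \eqref{eq:conc}, $v=-1$ and $z=\beta/2$ at $s_+$, and then $\dot N(s_+)=0$ reads $\beta'(\xi)=\beta(\xi)^2/2$.

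Near $s_+$, the vector $(x,a,u,q,\nu)$ solves the locally Lipschitz autonomous system obtained by inserting $w=N_+/(aW)$ and $a\dot a=-\sqrt{1-w^2}$ in \eqref{eq:state} and \eqref{O1}. The flat annulus
$$
x=\xi,\qquad u=u(s_+),\qquad a\dot a=-1,\qquad q=\beta(\xi)ua^2/2,\qquad \nu=q^2/a^2
$$
solves the same system, with the same data at $s_+$. By the Cauchy--Lipschitz theorem, $x=\xi$ slightly beyond $s_+$, which is absurd.

\emph{The tip.} If $\beta_r=0$, then $\Hyp$ gives $g\geq0$ when $x$ is near $\ell$, so $W(S)>0$. As $m(S)=0$, we get $w(S)=1$.

If $\beta_r>0$, then $W\geq m(S)>0$ on the last fibre $[s_-,S]$, and $v(S)>0$. Suppose that $w(S)=0$. Then $v=1$ on this fibre and $N(s_-)=0$. By \eqref{eq:conc}, $\ddot N(s_-)<0$, so \eqref{eq:ends} requires $\dot N(s_-)<0$, that is, $\beta'(\ell)>2z_-(\beta(\ell)+z_-)$. But $z_-\geq z(S)=\beta_r$ by \eqref{eq:dyn}, and this contradicts $\Hyp$. In both cases $W$ and $w$ are positive near $S$.

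\emph{The inlet.} One has $\lambda-\beta(0)=W(0)\geq0$. If $W(0)>0$, then $m(0)=0$ gives $w(0)=1$, and (a) holds. Let $W(0)=0$. Then \eqref{eq:test} applies at $s_0$. It shows that $m<0$ just after $s_0$, so its second relation is an equality, and $v\to-j(s_0)/g(s_0)\in[-1,0)$.

Assume that $g=j$ at $s_0$, that is, $\beta'(0)=2z(\beta-z)$. Then $z(s_0)\neq\beta(0)/2$ by $\Hyp$. As $s\searrow s_0$, we have $v\to-1$ and $\dot x\to0$, so
$$
\dot N\to0,\qquad \frac d{ds}(g-j)\to-\frac{2(\beta-2z)^2}{a^2}<0 .
$$
Hence $\dot W+\dot m=(g-j+N/a^2)\dot x<0$ just after $s_0$. This is impossible, since $W+m$ is nonnegative and vanishes at $s_0$. Thus $g>j$ at $s_0$. It follows that $w(s_0)>0$ and $\beta'(0)<2z(\beta-z)\leq\beta(0)^2/2$.
\end{proof}

The restriction of an extremal to $[s_0,S]$ is therefore the generalized fin of a $C^1$ radius, with slope $v/w$. We call it the \emph{regular part}. It is an extremal with the same multipliers. An extremal with $s_0=0$ is called \emph{regular}.

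\paragraph{Step 3. Maximizing sequences.}
Every $a\in\mathcal S_S$, padded by $S-\surf(a)$, gives a generalized fin of surface $S$ whose flux is the functional in \eqref{R}. Conversely, the flux of an optimal generalized fin is the value of this functional at its regular part. So the solutions of \eqref{R} are exactly the regular parts of optimal generalized fins. They exist and are $C^1$.

Let $(a_n)$ be a maximizing sequence of \eqref{P}. By Lemma~\ref{lem:collar}, $\surf(a_n)\to S$. By Lemma~\ref{lem:comp}, a subsequence of the padded fins converges to an optimal generalized fin, with regular part $a$. The images of the Lebesgue measure of $[0,S]$ under $x_n$ converge to its image under $x$, which is $b\,dx+s_0\delta_0$. Since $x$ is strictly increasing on $[s_0,S]$, the inverses of the $x_n$ converge locally uniformly in $(0,\ell]$, and so do the radii. This is the stated $\tau$-convergence.

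\paragraph{Step 4. Absence of concentration.}
We show that $s_0=0$ for every optimal generalized fin. In case (iii), this follows from Proposition~\ref{prop:reg}.

In case (ii), \eqref{eq:quad} gives $V(S)>\beta(0)S$. Suppose that $s_0>0$, and let $\rho^2=S/(S-s_0)$ with $\rho>1$. The functions $\rho\,a(s_0+s/\rho^2)$ and $\rho^{-1}w(s_0+s/\rho^2)$ define a generalized fin of surface $S$ and length $\ell$, whose state is $(x,u,\rho^2q)(s_0+s/\rho^2)$. Hence $\rho^2(V(S)-\beta(0)s_0)\leq V(S)$. This means $V(S)\leq\beta(0)S$, a contradiction.

For (i), suppose that $S_n\searrow a_0\ell$ and that there are optimal generalized fins of surface $S_n$ with $\lambda_n=\beta(0)$. By Lemma~\ref{lem:comp} they converge to the cylinder. Moreover,
$$
\int v_n^2\leq2\int(1-w_n)\leq2(S_n-a_0\ell)\to0 ,
$$
so $m_n=W_nv_n\to0$ in $L^2$. The functions $W_n$ and $j_n$ converge uniformly, $W_n(0)=0$, and $\lim j_n(0)>0$. Since $N_n\leq a_nW_n$, \eqref{eq:dyn} provides $c,\eta>0$ such that $m_n\leq-c\,x_n$ on $[0,\eta]$ for large $n$. As $x_n(s)\to s/a_0$, this is a contradiction.\qed

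\subsection{Proof of Theorem \ref{th:nonex} (nonexistence)}

From now on $\beta$ is constant, and hence so is $\nu$. Multiplying all lengths by $\beta$ multiplies $E$ by $\beta$ and surfaces by $\beta^2$, and replaces $(\beta,\beta_r)$ by $(1,\beta_r/\beta)$. We therefore assume $\beta=1$, so that $\lambda\geq1$. Proposition~\ref{prop:reg} applies to extremals of any length.

\begin{lemma}\label{lem:apr}
Consider a regular extremal of surface $S$ and length $L$, and let $\underline a=\min a$. Then
\begin{equation}\label{eq:apr}
t^2\leq\nu\leq\tfrac32\lambda\underline a,\qquad a(0)\leq\underline a+6,\qquad \lambda(S-a_0L)\leq2q(0).
\end{equation}
If $\beta_r=0$, then $a$ is nonincreasing, $a=a_0$ near the tip, and $\nu<\lambda a_0$.
\end{lemma}

\begin{proof}
On an interval where $m>0$, the radius increases, so $t$ decreases and $\dot m$ has the sign of the increasing function $\nu-3t^2$. Thus $m$ cannot vanish at both ends of such an interval. It follows that $\{m>0\}=(s_1,S]$ for some $s_1$, with $s_1=S$ exactly when $\beta_r=0$. The radius is nonincreasing on $[0,s_1]$ and $a(s_1)=\underline a$.

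We have $3t(s_1)^2\leq\nu$: either $m$ becomes positive after $s_1$, or $s_1=S$ and $t(S)=0$. The identity $\nu=t^2+aWw$ gives $t^2\leq\nu$ everywhere, and $\nu\leq\frac32\lambda\underline a$ at $s_1$. If $\beta_r=0$, it gives $\nu<\lambda\underline a$.

The set $I=\{s\leq s_1:a(s)>a_0\}$ is empty or is an interval containing $0$. On $I$, the function $M=2(\sqrt\lambda-u)q+a^2m$ satisfies
$$
\dot M=\frac{wN}a+2Wv^2-2(\sqrt\lambda-u)u=(\sqrt\lambda-u)^2+Wv^2 .
$$
Since $M(0)\geq0$, it is nonnegative and strictly increasing on $I$. If $\beta_r=0$, then $M(S)=0$, so $I$ cannot contain $[0,S)$, and $a=a_0$ near the tip.

In general, $M\geq0$ gives, on $I$,
$$
|v|\leq\frac{2t}{a(\sqrt\lambda+u)}\leq\frac{2t}{a\sqrt\lambda}\leq\frac{\sqrt{6\underline a}}a .
$$
At points of $I$ where $a\geq\underline a+3$, one has $a^2\geq12\underline a$, hence $w\geq1/\sqrt2$ and $|\dot a|/|\dot u|=a|v|/(tw)\leq2\sqrt2<3$. As $u$ is monotone with values in $(0,1]$, we conclude that $a(0)\leq\underline a+6$.

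Finally, put $\kappa=2v^2+(1-a_0^2/a^2)w^2$, so that $1-a_0\dot x\leq\kappa\leq2$. By \eqref{O3} and \eqref{eq:state},
$$
\frac d{ds}\big((a^2-a_0^2)m\big)=W\kappa-2\Big(1-\frac{a_0^2}{a^2}\Big)t^2\dot x,\qquad \frac d{ds}(qu)=-u^2-t^2\dot x .
$$
Integrating these identities yields
$$
\lambda(S-a_0L)\leq\int_0^S(W+u^2)\kappa\leq2\beta_ra(S)^2u(S)^2+2\int_0^S(t^2\dot x+u^2)=2q(0),
$$
which is the last inequality.
\end{proof}

A solution of \eqref{P} is a regular extremal of surface $S$, with $\underline a\leq r=S/\ell$. Since $q(0)\leq\sqrt\nu\,a(0)$ and $\lambda\geq1$, \eqref{eq:apr} gives $S-a_0\ell\leq\sqrt{6r}\,(r+6)$. This is the negation of \eqref{eq:window}.

For the last claim, choose $R>a_0$ such that $\sqrt6\,(r+6)<\sqrt7\,(r-a_0)$ for $r\geq R$. Then \eqref{eq:window} holds if $R\leq r\leq\ell^2/7$. If $r\leq R$, it holds as soon as $S-a_0\ell\geq C:=1+\sqrt{6R}\,(R+6)$.\qed

\subsection{Proof of Theorem \ref{th:thr} (uniqueness and the critical surface)}\label{sec:p4}

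Here $\beta=1$ and $\beta_r=0$. A regular extremal is called \emph{tapered} if $a\not\equiv a_0$. We show that a tapered extremal is determined by $(\lambda,\nu)$, and then that it is the global maximizer of the corresponding Lagrangian.

\paragraph{Step 1. Description of a tapered extremal.}
We take $q\in[0,Q]$ as independent variable, where $q=0$ at the tip and $q=Q$ at the inlet. In Steps 1 and 2, primes on $t$, $m$, $Z$ and $Y$ denote $d/dq$. Put $\sigma=-v\in[0,1)$, $T=t(Q)$ and
\begin{equation}\label{eq:Z}
Z=q^2W^2=\frac{t^2(\nu-t^2)^2}{1-\sigma^2},\qquad \omega(t)=t^4(\nu-t^2).
\end{equation}
The function $\omega$ increases for $t^2<2\nu/3$ and decreases afterwards. From $da/dq=\sigma/(au)$ and $dW/dq=-2qw/a^3$ we get
\begin{gather}
\Big(\frac Z{q^2}\Big)'=-\frac{4\omega(t)}{q^3},\qquad\text{that is,}\qquad qZ'=2\big(Z-2\omega(t)\big),\label{eq:Zq}\\
qt'=f(q,t,\sigma):=t-t^3\sigma\Big(\lambda q^2-\frac{q\,t(\nu-t^2)}{\sqrt{1-\sigma^2}}\Big)^{-1/2}.\label{eq:tq}
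\end{gather}
Along the extremal, the last bracket equals $q^2u^2$. Where this bracket is positive, $f$ is strictly decreasing in $\sigma$, and strictly increasing in $q$ if $\sigma>0$. Since $j/g=z=t^2/q$, Proposition~\ref{prop:reg} gives the inlet conditions
\begin{equation}\label{eq:inlet}
\begin{array}{lll}
\sigma(Q)=0,\quad T^2<\nu,& (\lambda-1)Q=T(\nu-T^2)&\text{if }\lambda>1,\\
\sigma(Q)=\nu/Q,& T^2=\nu&\text{if }\lambda=1 .
\end{array}
\end{equation}
By Lemma~\ref{lem:apr}, $\{a=a_0\}=[0,p]$ for some $p\in(0,Q)$.

\begin{lemma}\label{lem:shape}
One has $\sigma>0$ on $(p,Q)$. There is $q^\sharp\in(p,Q)$ such that $t^2<\nu/3$ on $[0,q^\sharp)$, $t(q^\sharp)^2=\nu/3$, and $t'>0$ on $[q^\sharp,Q]$. There is also $\theta>0$, with $\nu/3<\theta^2<\min(T^2,2\nu/3)$, such that $Z-2\omega(t)$ has the sign of $\theta-t$ on $(0,Q)$. In particular, $\max Z=2\omega(\theta)$.
\end{lemma}

\begin{proof}
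We have $2tut'=\dot N=2u^2z(1+zv)$. Consider a point of $(0,Q)$ where $t'=0$ and $3t^2\geq\nu$. There $zv=-1$, $g=-jv$ and $j\geq N/a^2$. Since $m\neq0$, the extremal is smooth near this point, and \eqref{eq:dyn} gives
$$
W\dot v=\dot m-v\dot W=\Big(\frac N{a^2}-jw^2\Big)\dot x\leq\frac{Nv^2}{a^2}\,\dot x=\frac{Wv^2w^2}{a^2},\qquad \dot z\geq\frac1{a^2}.
$$
Hence $\frac d{ds}(zv)\leq(v-vw^2)/a^2=v^3/a^2<0$. Thus $\ddot N<0$, that is, $t''>0$ at every such point.

On $(p,Q)$, the function $m$ is nonpositive, is not identically zero and vanishes at both ends, while $m'$ has the sign of $3t^2-\nu$. So $3t^2-\nu$ takes both signs there. Let $q^\sharp<Q$ be its first zero in $[0,Q]$, and recall that $t(0)=0$. The previous paragraph excludes $t'(q^\sharp)=0$, so $t'(q^\sharp)>0$. It also excludes a first zero of $t'$ in $(q^\sharp,Q)$. At the inlet, $\dot N=g+jv>0$ in both cases of Proposition~\ref{prop:reg}. So $t'>0$ on $[q^\sharp,Q]$. It follows that $q^\sharp>p$ and that $m<0$ on $(p,Q)$.

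Let $Y=Z-2\omega(t)=t^2N(N/w^2-2t^2)$, which is positive on $(0,q^\sharp]$. By \eqref{eq:Zq},
$$
(Y/q^2)'=-2\,\frac{d\omega}{dt}\,t'/q^2 .
$$
After $q^\sharp$, the function $Y/q^2$ therefore decreases strictly while $t^2<2\nu/3$, and increases strictly afterwards. By \eqref{eq:inlet}, $Y(Q)=T^2(\nu-T^2)(\nu-3T^2)$. This is negative if $T^2<\nu$ and zero if $T^2=\nu$. In both cases $Y$ has exactly one zero in $(0,Q)$, at which it changes sign and $t^2<2\nu/3$. This defines $\theta$, and \eqref{eq:Zq} gives the value of $\max Z$.
\end{proof}

\paragraph{Step 2. A comparison principle.}

\begin{proposition}\label{prop:uniq}
Two regular extremals with the same $(\lambda,\nu)$, one of which is tapered, coincide. No relation between their lengths or surfaces is assumed.
\end{proposition}

\begin{proof}
At the inlet, $N=aWw$ reads $\nu-T^2=(\lambda-1)a$ in both cases of Proposition~\ref{prop:reg}. A tapered extremal thus satisfies
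\begin{equation}\label{eq:range}
(\lambda-1)a_0<2\nu/3 .
\end{equation}
If instead $a\equiv a_0$, then $m\equiv0$ and \eqref{O3} gives $3T^2\leq\nu$, so \eqref{eq:range} fails. Hence both extremals are tapered. We label them $1$ and $2$, with $p_1\leq p_2$.

On $[p,Q)$, the quantities $W$, $u=\sqrt{\lambda-W}$, $v$ and $w$ are smooth functions of $(q,a,m)$, by \eqref{O2}. So $(a,m)$ solves a smooth differential system in $q$, with value $(a_0,0)$ at $p$, and $Q$ is the next zero of $m$. Hence the extremals coincide if $p_1=p_2$. Assume that $p_1<p_2$.

\emph{Comparison at equal $q$.} Let $\bar q$ be the largest $q\leq Q_2$ such that $t_2(q)^2\leq2\nu/3$. Then $\bar q>p_2$, and $t_2^2\leq2\nu/3$ on $[0,\bar q]$. We claim that
\begin{equation}\label{eq:ph1}
Q_1>\bar q,\qquad t_1<t_2\ \text{ and }\ Z_1>Z_2\ \text{ on }(p_1,\bar q].
\end{equation}
The two extremals agree on $[0,p_1]$, and $t_1<q/a_0=t_2$ just after $p_1$. As long as $t_1<t_2$ and $q\leq\min(\bar q,Q_1)$, \eqref{eq:Zq} shows that $(Z_1-Z_2)/q^2$ increases strictly. At a first point where $t_1=t_2$, we would have $Z_1>Z_2$, hence $\sigma_1>\sigma_2$ by \eqref{eq:Z} and $t_1'<t_2'$ by \eqref{eq:tq}, which is impossible. So both inequalities hold up to $\min(\bar q,Q_1)$. At that point $W_1>W_2\geq\lambda-1=W_1(Q_1)$, so it is not $Q_1$. This proves \eqref{eq:ph1}.

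The maximum of $Z_2$ is reached in $(p_1,\bar q]$, so $\max Z_1>\max Z_2$. If $T_2\leq\theta_1$, then $\bar q=Q_2$, $\lambda>1$, and
\begin{equation}\label{eq:order}
T_1\geq T_2,\qquad Q_1>Q_2 .
\end{equation}

\emph{Comparison at equal $t$.} Suppose now that $T_2>\theta_1$. By Lemma~\ref{lem:shape}, both extremals can be parametrized by $t\in[\theta_1,\min(T_1,T_2)]$, with
$$
\frac{dq}{dt}=\frac q{f(q,t,\sigma)},\qquad \frac{dZ}{dt}=\frac{2(Z-2\omega(t))}{f(q,t,\sigma)},\qquad f>0 .
$$
At $t=\theta_1$ one has $Z_1=\max Z_1>Z_2$, and $q_1>q_2$ by \eqref{eq:ph1}, since $\theta_1^2<2\nu/3$. Let $[\theta_1,\bar t)$, with $\bar t\leq\min(T_1,T_2)$, be the largest interval of this form on which both inequalities hold. On it $\sigma_1>\sigma_2$, so
$$
\frac d{dt}(q_1-q_2)\geq\frac{q_1}{f(q_1,t,\sigma_2)}-\frac{q_2}{f(q_2,t,\sigma_2)}\geq-K(q_1-q_2).
$$
The constant $K$ does not depend on $t$. Indeed, for $q\in[q_2(t),Q_1]$, both $f(q,t,\sigma_2(t))$ and the bracket in \eqref{eq:tq} are at least their values at $q_2(t)$, and these have a positive minimum on $[\theta_1,T_2]$. By Gronwall's lemma, $q_1(\bar t)>q_2(\bar t)$.

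Suppose that $\bar t<T_2$. Then $\bar t^{\,2}<\nu$ and $\sigma_1(\bar t)\geq\sigma_2(\bar t)>0$, so $\bar t<T_1$ by \eqref{eq:inlet}. By maximality, $Z_1=Z_2$ at $\bar t$. At this point $\sigma_1=\sigma_2>0$, hence $f_1>f_2>0$, while $Z-2\omega<0$ because $\bar t>\theta_1$. So $dZ_1/dt>dZ_2/dt$ at $\bar t$, which contradicts $Z_1>Z_2$ on the left of $\bar t$. Therefore $\bar t=T_2$. This gives \eqref{eq:order} again, together with $\sigma_1\geq\sigma_2$ at $t=T_2$.

\emph{Contradiction at the inlet.} If $\lambda>1$, then \eqref{eq:order} contradicts $(\lambda-1)Q_i=T_i(\nu-T_i^2)$, because $t(\nu-t^2)$ decreases for $t^2\geq\nu/3$. If $\lambda=1$, then $T_1=T_2=\sqrt\nu>\theta_1$, and $\sigma_1\geq\sigma_2$ reads $\nu/Q_1\geq\nu/Q_2$. This also contradicts \eqref{eq:order}.
\end{proof}

\paragraph{Step 3. Tapered extremals are global maximizers.}
Let $a$ be a tapered extremal of length $\ell$, with multipliers $(\lambda,\nu)$. We claim that
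\begin{equation}\label{eq:glob}
E(\tilde a)-\lambda\surf(\tilde a)<E(a)-\lambda\surf(a)\qquad\text{for every radius }\tilde a\neq a .
\end{equation}
Consider $G=E-\lambda S+\nu L$ on the set of all generalized fins, of any surface and any length. For the cylinder of radius $a_0$ and small length $\varepsilon$, one has $G=(\nu-(\lambda-1)a_0)\varepsilon+o(\varepsilon)$, so $\sup G>0$ by \eqref{eq:range}. Also $E=\int u\,ds\leq S$, so $G\leq\nu L$. Along a maximizing sequence, the lengths therefore stay away from $0$.

Replace each term of such a sequence by an optimal generalized fin with the same surface and length, and then by its regular part (a cylinder of radius $a_0$ is left unchanged). Since $\lambda\geq1$, this does not decrease $G$. By Lemma~\ref{lem:apr}, the new radii are nonincreasing with values in $[a_0,a_0+6]$. For such radii, the test function $(1-x)_+$ in \eqref{eq:dir} gives
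\begin{equation}\label{eq:C0}
E\leq C_0,
\end{equation}
where $C_0$ depends only on $a_0$. Hence $G\leq C_0-(\lambda-\nu/a_0)S$ along the new sequence. As $\nu<\lambda a_0$, the surfaces are bounded, and Lemma~\ref{lem:comp} shows that $G$ has a maximizer.

By Proposition~\ref{prop:opt}, every maximizer of $G$ is an extremal with multipliers $(\lambda,\nu)$. Its regular part is again a maximizer, and it equals $a$ by Proposition~\ref{prop:uniq}. This proves \eqref{eq:glob}.

\paragraph{Step 4. Conclusion.}
Let $S>a_0\ell$ and let $a_S$ solve \eqref{R}. It is a regular extremal, and it is tapered by Theorem~\ref{th:cyl}. By Proposition~\ref{prop:reg}, its multiplier $\lambda_S\geq1$ satisfies $(\lambda_S-1)(S-\surf(a_S))=0$. For any other $\tilde a\in\mathcal S_S$, \eqref{eq:glob} gives
$$
E(\tilde a)+S-\surf(\tilde a)\leq E(\tilde a)+\lambda_S\big(S-\surf(\tilde a)\big)<E(a_S)+\lambda_S\big(S-\surf(a_S)\big)=V(S).
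$$
So $a_S$ is the only solution of \eqref{R}.

Since $E(a_S)-\surf(a_S)\geq E(a_0)-a_0\ell$, \eqref{eq:C0} yields $\surf(a_S)\leq C_0+a_0\ell$. Thus $\lambda_S=1$ for large $S$. By \eqref{eq:glob}, $a^*:=a_S$ is then the unique maximizer of $E-\surf$ among all radii. It is tapered, so $S^*>a_0\ell$, and $(a^*)'(0)<0$ by case (b) of Proposition~\ref{prop:reg}. By Lemma~\ref{lem:apr},
$$
S^*-a_0\ell<E(a^*)-E(a_0)<\sqrt\nu\,a^*(0)<\sqrt{a_0}\,(a_0+6).
$$

If $S\geq S^*$, then $a_S=a^*$. This gives the formula for $V(S)$. By Lemma~\ref{lem:collar}, Problem \eqref{P} has the unique solution $a^*$ if $S=S^*$, and none if $S>S^*$. The limit in Theorem~\ref{th:ex} is unique, so every maximizing sequence converges to it.

If $S<S^*$, then $a_S\neq a^*$, so $\lambda_S>1$ by \eqref{eq:glob}. Hence $\surf(a_S)=S$, $a_S'(0)=0$, and $a_S$ is the unique solution of \eqref{P}. The shape of $a_S$ is given by Lemma~\ref{lem:shape}. Finally, for distinct $S,\tilde S\in(a_0\ell,S^*]$, \eqref{eq:glob} reads $V(\tilde S)<V(S)+\lambda_S(\tilde S-S)$, which proves strict concavity.\qed

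\section{Comments and conclusion}\label{sec:ccl}

\subsection{Comparison with the results of \cite{MNP}}

The discrepancy can be seen without any theory. Take $a_0=\ell=\beta=\beta_r=1$ and $S=10$. The temperature of the cylinder $a_0$ is $e^{-x}$, so $E(a_0)=1$, and \cite[Theorem~2]{MNP} gives $V(10)=10$. But the constant radius $10$ is admissible, and \eqref{eq:dir} shows that its flux exceeds $50$.

The gap lies in \cite[Lemma~3]{MNP}. That lemma raises $b$ by a constant $c$ on one interval of length $\varepsilon$ and lowers it by $c$ on another, while changing $a$ by only $O(\varepsilon^2)$. Oscillations do achieve the first modification. The second is in general impossible: where $a$ is constant, $b_\varepsilon\geq a_\varepsilon=b-O(\varepsilon^2)$. The result of \cite{MNP} on the volume constraint does not use this lemma and is not affected.

\subsection{Variable convective coefficients}

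Two expectations are drawn in \cite[Section~4.2]{MNP} from numerical simulations. The first is that surface may concentrate at an interior point where $\beta$ has a regularized step. By Theorem~\ref{th:ex}, this does not happen when $\beta$ is $C^2$ and constant near both ends, however steep the step.

The second is that an increasing affine coefficient $\beta(x)=\beta_0+\beta_1x$ may admit an optimal fin. With the choice $h_r=h(\ell)$ made there, that is, $\beta_r=\beta(\ell)/2$, Theorem~\ref{th:ex} confirms this for every $S>a_0\ell$ provided that
$$
\tfrac12\beta_0^2<\beta_1<\tfrac32\beta(\ell)^2 .
$$

\subsection{Conclusion and perspectives}

For a constant coefficient and an insulated tip, Theorem~\ref{th:thr} settles existence and uniqueness for every surface. The critical value $S^*$ is characterized variationally, and we have no closed formula for it. When $\beta_r>0$, Theorems~\ref{th:ex} and \ref{th:nonex} leave some values of $S$ undecided. We do not know whether the set of surfaces without an optimal fin is then an interval, nor whether optimal fins are unique. Finally, all our results concern the one-dimensional model, and the three-dimensional problem proposed in \cite{MNP} is not addressed here.

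\end{document}
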